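# Inconsistent Databases That Need Exponentially Many Collective Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset repairs of an inconsistent database can often be described as the preferred extensions of an argumentation framework with collective attacks (SETAF). Mahmood, Virtema, Barlag and Ngonga Ngomo recently stated such a description for denial constraints (DCs) combined with local-as-view tuple-generating dependencies (LTGDs). We show that their combined translation is incorrect, and that no translation of polynomial size can replace it. For one fixed unary inclusion dependency and fixed DCs with at most three atoms, there are databases with $n$ facts such that every SETAF having all repairs among its preferred extensions contains $2^{\Omega(n)}$ attacks. The bound is unconditional and tight up to the constant in the exponent.

We then determine how much of the connection survives for fixed, constant-free constraints. A set of DCs has a polynomial translation together with all functional dependencies and LTGDs exactly when its minimal violations have at most two facts. A set of LTGDs has one together with all DCs exactly when it is *stepwise*, a decidable condition that covers acyclic and full dependencies. In both statements the added constraints may use new relations. For a given combination of DCs and LTGDs, the existence of a polynomial translation is undecidable. Throughout, the extensions must be the repairs themselves, without projecting arguments away.

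## 1 Introduction

A database that collects records from several sources will often violate its integrity constraints (ICs). Two kinds of violation are common. Some records may be unable to hold together, which is expressed by *denial constraints* (DCs) such as keys and functional dependencies (FDs). A record may also refer to other records that are missing, which is expressed by *local-as-view tuple-generating dependencies* (LTGDs) such as inclusion dependencies (IDs). A *repair* is a maximal subset of the database that satisfies all the constraints.

Abstract argumentation has a counterpart for each kind of violation. In Dung's frameworks [8], and in their extension by collective attacks (SETAFs) [14], an acceptable set of arguments must be free of conflicts and must defend its members. Mahmood, Virtema, Barlag and Ngonga Ngomo [11] encode DCs by conflicts and LTGDs by defense. Their Theorem 18 states that the union of the two encodings has the repairs as its preferred extensions. For fixed ICs, this framework has polynomial size.

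In this paper, we ask for which DCs and LTGDs such a translation exists. The two encodings interfere with each other, and Theorem 18 of [11] fails on a database with five facts (Example 3). A collective attack that encodes a conflict must itself be answered by every repair that contains its target. A repair may have no answer when the attackers are absent only because they lack support.

Our first contribution shows that this defect cannot be removed at polynomial cost. For suitable fixed DCs and IDs, exponentially many attacks are needed, however many auxiliary arguments are allowed. Our second contribution consists of two dichotomies, one for DCs and one for LTGDs, which say exactly when polynomial translations exist (Table 1). The positive case for LTGDs needs a new translation. Both criteria are decidable, whereas no decidable criterion exists for the two types of ICs jointly (Theorem 17).

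| Given ICs | Combined with | SETAFs for databases with $n$ facts |
|---|---|---|
| a binary set of DCs | any FDs and LTGDs | polynomial time (Thm. 7) |
| any other set of DCs | suitable keys and IDs | $2^{\Theta(n)}$ attacks (Thm. 8) |
| a stepwise set of LTGDs | any DCs | polynomial time (Thm. 14) |
| any other set of LTGDs | suitable DCs | $2^{\Theta(n)}$ attacks (Thm. 15) |

*Table 1: Worst-case cost of making the preferred extensions equal to the repairs. All ICs are fixed and constant-free, and those in the second column may use new relations. The exponential upper bound is Remark 2.*

**Related Work.** Bienvenu and Bourgaux [5] connected repairs with SETAFs, and the encoding of DCs is theirs. Dvořák, Fandinno and Woltran [9] characterized the families of extensions that SETAFs can realize, and showed that larger attacking sets add expressive power. Their characterization implies that the repairs of every database are the preferred extensions of some SETAF, so only the size is in question. Condition (A3) below is essentially their set-conflict-sensitivity. Lehtonen et al. [10] proved a size lower bound for instantiating non-flat assumption-based argumentation, assuming that the polynomial hierarchy does not collapse. Our bounds instead use counting, as in the classical lower bound for disjunctive normal forms of parity.

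The complexity of repair checking under combinations of the two types of ICs is studied in [2, 7, 12]. Extending a consistent set in small steps is a familiar idea from this literature, going back at least to the treatment of acyclic IDs by Chomicki and Marcinkowski [7]. Tractable repair checking does not suffice for small SETAFs, however (Example 16). Our analysis of stepwise dependencies uses guarded negation logic [4].

**Prior Work.** The closest work is [11], from which we take the setting and the encoding of LTGDs by self-attacking arguments. Our counterexample does not affect its results for DCs alone, for LTGDs alone, or for FDs with IDs. Nor does it affect the complexity bounds there, which are proved directly for repairs.

## 2 Preliminaries

**Databases.** A *database* $\mathcal T$ is a finite set of facts over relations of positive arity. We write $\mathrm{dom}(X)$ for the set of constants in a fact or set of facts $X$.

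**Integrity Constraints.** All sets of ICs are finite, and ICs contain no constants. A *DC* has the form $\forall\mathbf x\,\neg(\varphi(\mathbf x)\wedge\beta(\mathbf x))$. Here $\varphi$ is a non-empty conjunction of atoms containing all of $\mathbf x$, and $\beta$ is a Boolean combination of equalities. Keys and FDs are DCs with two atoms.

An *LTGD* has the form $\forall\mathbf x\,(\alpha(\mathbf x)\to\exists\mathbf y\,\psi(\mathbf x,\mathbf y))$. Its *body* $\alpha$ is one atom containing all of $\mathbf x$, possibly with repetitions, and its *head* $\psi$ is a conjunction of atoms. IDs are written $Q[\mathbf x]\subseteq Q'[\mathbf y]$ for lists of distinct attributes. We omit universal quantifiers.

A *model* of a set $L$ of LTGDs is a database that satisfies $L$. The empty set is a model, and a union of models is a model. For a *constrained database* $\langle\mathcal T,B\rangle$, a subset of $\mathcal T$ is *consistent* if it satisfies the ICs in $B$. The *repairs* are the maximal consistent subsets.

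**Set-Based Argumentation.** As in [11], a *SETAF* is a pair $(A,R)$ with $A$ finite and $R\subseteq 2^A\times A$. An attack $(S,u)$ has *tail* $S$ and *target* $u$, and we write $(s,u)$ for $(\{s\},u)$. A set $E\subseteq A$ *attacks* $u$ if it contains the tail of an attack on $u$. It is *conflict-free* if it attacks none of its members. It *defends* $u$ if it attacks some member of the tail of every attack on $u$. A conflict-free set that defends all its members is *admissible*. The maximal admissible sets are the *preferred* extensions, and the maximal conflict-free sets are the *naive* extensions.

**Definition 1.** Let $B$ be a set of ICs.

- $B$ is *translatable* if some polynomial-time algorithm maps each database $\mathcal T$ to a SETAF whose preferred extensions are exactly the repairs of $\langle\mathcal T,B\rangle$.
- $B$ is *explosive* if for each $m\ge1$ there is a database $\mathcal T_m$ with $O(m)$ facts such that every SETAF in which all repairs of $\langle\mathcal T_m,B\rangle$ are preferred has at least $2^m$ attacks.

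The second notion permits any number of auxiliary arguments, and even preferred extensions that are not repairs.

**Remark 2.** For a database with $n$ facts, $n2^n$ attacks always suffice (cf. [9]). Take the facts as arguments, with an attack $(P,u)$ for every repair $P$ and every $u\in\mathcal T\setminus P$. Each repair is conflict-free and attacks all other arguments, so it is preferred. An admissible set that contains no repair attacks nothing. Its members are therefore unattacked and belong to every repair. Hence there are no other preferred extensions.

**Support Attacks.** We recall the encoding of LTGDs from [11]. Suppose $s\in\mathcal T$ matches the body of $\ell\in L$. A *support* of $s$ for $\ell$ is an image of the head of $\ell$ in $\mathcal T$ under an assignment that extends this match. Let $A_L$ contain a new argument $s_\ell$ for each such pair. Let $R_L$ consist of the attacks $(s_\ell,s_\ell)$ and $(s_\ell,s)$, together with $(S,s_\ell)$ for every support $S$ of $s$ for $\ell$.

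Consider a SETAF on $\mathcal T\cup A_L$ whose attacks are $R_L$ and some attacks among facts. Its conflict-free sets are subsets of $\mathcal T$. Moreover, a set $X\subseteq\mathcal T$ defends its members against the attacks in $R_L$ if and only if $X$ is a model of $L$.

## 3 Translating Databases with Both Types of ICs

### 3.1 A Counterexample

The combined translation of [11] adds to $R_L$ the attack $(C\setminus\{t\},t)$ for every minimal set $C$ violating a DC and every $t\in C$.

**Example 3.** Take unary relations $U_1,U_2,U_3,X,Y$ and the constraints
$$\neg(U_1(z)\wedge U_2(z)\wedge U_3(z)),\qquad \neg(X(z)\wedge Y(z)),\qquad U_2(z)\to X(z),\qquad U_3(z)\to X(z).$$
Let $\mathcal T$ consist of $u_i=U_i(0)$ for $i\le3$, $x=X(0)$ and $y=Y(0)$. The set $\{u_1,y\}$ is a repair, since $y$ excludes $x$ and both $u_2$ and $u_3$ need $x$.

The translation contains the attack $(\{u_2,u_3\},u_1)$. The only tail consisting of facts that attacks $u_2$ is $\{u_1,u_3\}$, and the only one that attacks $u_3$ is $\{u_1,u_2\}$. Hence the repair $\{u_1,y\}$ is not admissible. Instead $\{y\}$ is preferred, although it is not a repair. The pre-processing of [11] removes nothing here, because $\mathcal T$ satisfies both IDs. ◁

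### 3.2 Attacks Forced by the Repairs

One could mend Example 3 by adding attacks. To bound the cost of all such attempts, we isolate what every correct SETAF must contain.

**Definition 4.** An *attack system* for $\langle\mathcal T,B\rangle$ is a set $\mathcal A\subseteq 2^{\mathcal T}\times\mathcal T$ with the following properties.

- **(A1)** If $(S,u)\in\mathcal A$, then no consistent set contains $S\cup\{u\}$.
- **(A2)** If $(S,u)\in\mathcal A$ and a repair $P$ contains $u$, then some $(S',u')\in\mathcal A$ has $S'\subseteq P$ and $u'\in S\setminus P$.
- **(A3)** If $P\neq P'$ are repairs, then some $(S,u)\in\mathcal A$ has $S\subseteq P$ and $u\in P'\setminus P$.

The set $M$ in the next lemma is empty in all applications except Theorem 17.

**Lemma 5.** *Let $(A,R)$ be a SETAF and $M\subseteq A\setminus\mathcal T$. If $P\cup M$ is preferred for every repair $P$ of $\langle\mathcal T,B\rangle$, then $\langle\mathcal T,B\rangle$ has an attack system with at most $|R|$ elements.*

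*Proof.* Let $\mathcal A=\{(S\setminus M,u)\mid (S,u)\in R,\ S\subseteq\mathcal T\cup M,\ u\in\mathcal T\}$.

Every consistent set lies in a repair $P$, and $P\cup M$ is conflict-free. This gives (A1).

For (A2), let $(S,u)$ arise from $(S_0,u)\in R$. The set $P\cup M$ defends $u$, so it attacks some $u'\in S_0$. By conflict-freeness $u'\notin P\cup M$, and hence $u'\in S\setminus P$.

For (A3), put $E=P\cup M$ and $E'=P'\cup M$. The set $E\cup E'$ defends its members and strictly contains $E$, so it is not conflict-free. Thus it contains the tail and target of an attack $(S,t)$. We may assume $t\in E$. Otherwise $E'$ defends $t$ by attacking some member of $S\setminus E'\subseteq E$, and we use that attack instead. Now $E$ defends $t$ by attacking some $u\in S\setminus E\subseteq P'\setminus P$. ∎

## 4 Classifying the Integrity Constraints

The first two subsections fix one type of ICs and let the added constraints vary. The third considers both types together.

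### 4.1 Classifying Denial Constraints

**Definition 6.** A *minimal violation* of a set $D$ of DCs is a database that violates $D$ while all its proper subsets satisfy $D$. We call $D$ *binary* if every minimal violation has at most two facts.

A minimal violation has no more facts than the longest DC has atoms. There are finitely many such databases up to isomorphism, so being binary is decidable. Adding FDs to a binary set leaves it binary. For binary sets, the idea of [11] works.

**Theorem 7.** *If $D$ is a binary set of DCs, then $D\cup L$ is translatable for every set $L$ of LTGDs.*

*Proof.* Take the arguments $\mathcal T\cup A_L$ and the attacks $R_L$. Add $(s,t)$ and $(t,s)$ for every minimal violation $\{s,t\}\subseteq\mathcal T$ of $D$, allowing $s=t$. A set of facts is conflict-free if and only if it satisfies $D$. The added attacks are symmetric, so each is answered by its own target. Hence the admissible sets are exactly the consistent sets. For fixed ICs, the construction takes polynomial time. ∎

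Every other set of DCs leads to an exponential lower bound. In the proof, each fact of a large violation is supported only if a long bit string has even parity. An attack must then read many bits, either to see that support is present or to see that it is absent.

**Theorem 8.** *Let $D$ be a set of DCs that is not binary. There are a set $G$ of keys and IDs over an extended schema, and databases $\mathcal T_m$ with $O(m)$ facts, such that every attack system for $\langle\mathcal T_m,D\cup G\rangle$ has at least $2^m$ elements. In particular, $D\cup G$ is explosive.*

*Proof.* Fix a minimal violation $C$ of $D$ with $|C|\ge3$. Introduce a relation $\mathrm{Bit}(p,w)$. For each relation $Q(\mathbf x)$ occurring in $C$, introduce a relation $E_Q(\mathbf x,p,w,v,p',v')$. The set $G$ declares $p$ a key of every new relation and contains the IDs
$$Q[\mathbf x]\subseteq E_Q[\mathbf x],\qquad E_Q[p,w]\subseteq\mathrm{Bit}[p,w],\qquad E_Q[p',v']\subseteq E_Q[p,v].$$

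The *positions of* $g\in C$ are the constants $(g,i)$ with $i\in\mathbb Z_{2m}$. The database $\mathcal T_m$ contains $C$. For all $g=Q(\mathbf a)\in C$, $i\in\mathbb Z_{2m}$ and $v,w\in\{0,1\}$, it also contains $\mathrm{Bit}((g,i),w)$ and the *$g$-edge*
$$e(g,i,w,v)=E_Q(\mathbf a,(g,i),w,v,(g,i+1),v\oplus w).$$
Thus $|\mathcal T_m|=|C|(12m+1)$. We say that each of these two facts *reads* the value $w$ at position $(g,i)$. A set reads a position if one of its members does.

Let $\omega$ assign a bit to every position, and let $\mathrm{Bit}(\omega)$ be the set of all facts $\mathrm{Bit}(p,\omega(p))$. Call $g$ *even* or *odd* in $\omega$ according to the parity of $\sum_i\omega(g,i)$. A *$g$-cycle* of $\omega$ is a set
$$\{e(g,i,\omega(g,i),v_i)\mid i\in\mathbb Z_{2m}\}\quad\text{with } v_{i+1}=v_i\oplus\omega(g,i)\text{ for all } i.$$
If $g$ is odd, there is no $g$-cycle. If $g$ is even, there are two, and every edge $e(g,i,\omega(g,i),v)$ lies on one of them.

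The keys allow at most one bit and one edge per position. The IDs force each edge to agree with its bit and to have a successor. Therefore a set $X$ with $\mathrm{Bit}(\omega)\subseteq X\subseteq\mathcal T_m$ is consistent if and only if:

1. $X$ has no further $\mathrm{Bit}$-facts;
2. for each $g\in C$, the $g$-edges in $X$ form either the empty set or a $g$-cycle of $\omega$;
3. $X$ contains a $g$-cycle for each $g\in C\cap X$; and
4. $C\not\subseteq X$.

Let $\mathcal A$ be an attack system, and let $\Omega$ be the set of assignments in which all $g\in C$ are even. For $\omega\in\Omega$, let $Z_\omega$ consist of $\mathrm{Bit}(\omega)$ and one chosen $g$-cycle for each $g$. Then $Z_\omega\cup(C\setminus\{g\})$ is a repair for every $g\in C$. Fix distinct $f,f'\in C$. Applying (A3) to the repairs that omit $f$ and $f'$, respectively, gives
$$(S_\omega,f)\in\mathcal A\quad\text{with}\quad S_\omega\subseteq Z_\omega\cup(C\setminus\{f\}).$$

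*Case 1: for every $\omega\in\Omega$, the set $S_\omega$ reads at least $m$ positions of some $g\in C$.* The set $S_\omega$ determines $\omega$ at the positions it reads. For uniformly random $\omega\in\Omega$, the values at any $m$ of the $2m$ positions of $g$ are independent and uniform. So a given set equals $S_\omega$ for at most a $2^{-m}$ fraction of $\Omega$, and $|\mathcal A|\ge2^m$.

*Case 2: for some $\omega\in\Omega$, the set $S=S_\omega$ reads fewer than $m$ positions of every $g\in C$.* Let $\Omega'$ consist of the assignments that agree with $\omega$ at the positions of $f$ and at the positions read by $S$, and in which every $g\ne f$ is odd. Each $g\neq f$ has at least $m+1$ unread positions. So the restriction of a uniformly random $\omega'\in\Omega'$ to the positions of $g$ is uniform on at least $2^m$ strings.

Let $F$ be the $f$-cycle in $Z_\omega$. For $\omega'\in\Omega'$, conditions 1–4 show that
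$$P_{\omega'}=\mathrm{Bit}(\omega')\cup F\cup\{f\}$$
is a repair. By (A2), some $(S',u)\in\mathcal A$ has $S'\subseteq P_{\omega'}$ and $u\in S\setminus P_{\omega'}$. The $\mathrm{Bit}$-facts and $f$-edges of $S$ lie in $P_{\omega'}$. Hence there is $g\ne f$ such that $u=g$ or $u$ is an edge $e(g,i,\omega'(g,i),v)$.

We claim that $S'\cup\{u\}$ reads all positions of $g$. Otherwise, flip $\omega'$ at an unread position of $g$ to obtain $\omega''$. Now $g$ is even. Choose a $g$-cycle $H$ of $\omega''$, containing $u$ if $u$ is an edge. Since $|C|\ge3$, the set
$$\mathrm{Bit}(\omega'')\cup F\cup H\cup\{f,g\}$$
is consistent. It contains $S'\cup\{u\}$, contrary to (A1).

Thus $(S',u)$ determines $g$ and the restriction of $\omega'$ to the positions of $g$. It can be chosen for at most a $2^{-m}$ fraction of $\Omega'$, so again $|\mathcal A|\ge2^m$. The last assertion of the theorem follows from Lemma 5. ∎

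### 4.2 Classifying LTGDs

An attack has a single target. To explain why a repair cannot be enlarged, it must therefore blame a single fact, together with whatever that fact forces. This motivates our criterion.

**Definition 9.** Let $L$ be a set of LTGDs. The *closure* $\mathrm{cl}(u)$ of a fact $u$ is the intersection of all models of $L$ that contain $u$. We call $L$ *stepwise* if for all models $I\subsetneq J$ there is $u\in J\setminus I$ such that $I\cup\mathrm{cl}(u)$ is a model.

The set of all facts over $\mathrm{dom}(u)$ is a model, so $\mathrm{cl}(u)$ uses only constants of $u$. If the relation of $u$ does not occur in $L$, then $\{u\}$ is a model. Hence adding relations to the schema does not affect the definition.

**Example 10.**

1. Suppose $L$ is *acyclic*, that is, the relations can be ordered so that in each LTGD all head relations precede the body relation. A fact $u\in J\setminus I$ with the earliest relation has its supports in $I$. Then $I\cup\{u\}$ is a model and equals $I\cup\mathrm{cl}(u)$. So $L$ is stepwise.
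2. Suppose $L$ is *full*, that is, it has no existential variables. Then models are closed under intersection, every closure is a model, and $L$ is stepwise.
3. Let $L_1$ consist of $\mathrm{Emp}(x)\to\exists y\,\mathrm{Works}(x,y)$ and $\mathrm{Works}(x,y)\to\mathrm{Emp}(x)$. If $I\subsetneq J$ are models over these relations, then $J\setminus I$ contains a $\mathrm{Works}$-fact, whose closure is a model. So $L_1$ is stepwise, although it is neither acyclic nor full.
4. Let $L_2$ extend $L_1$ by the same two IDs with $\mathrm{Lives}$ in place of $\mathrm{Works}$. Take $I=\emptyset$ and $J=\{\mathrm{Emp}(a),\mathrm{Works}(a,b),\mathrm{Lives}(a,c)\}$. No closure of a fact in $J$ contains both binary facts, so $L_2$ is not stepwise. ◁

The next lemma uses *guarded negation logic* (GNFO). Its formulas are built from atoms and equalities by $\wedge$, $\vee$, $\exists$, and negations $\alpha\wedge\neg\varphi$ in which the atom or equality $\alpha$ contains all free variables of $\varphi$. In particular, sentences can be negated, and LTGDs are expressible. Bárány, ten Cate and Segoufin [4] proved that *satisfiability of GNFO sentences is decidable, and every satisfiable GNFO sentence has a finite model*.

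**Lemma 11.** *It is decidable whether a set $L$ of LTGDs is stepwise. If it is, then there is a constant $c$ such that every fact of every model $J$ lies in a model $K\subseteq J$ with $|K|\le c$.*

*Proof.* It suffices to consider the relations of $L$. In this proof only, we also allow infinite sets of facts. Closures are still defined by finite models.

A *pattern* is an atom $\alpha(\mathbf x)$, possibly with repeated variables, where $\mathbf x$ lists its distinct variables. There are finitely many patterns up to renaming. Let $\mathrm{dist}(\mathbf x)$ state that the entries of $\mathbf x$ are pairwise different. Since $L$ has no constants, there is a set $\Gamma_\alpha$ of atoms over $\mathbf x$ with $\mathrm{cl}(\alpha(\mathbf a))=\Gamma_\alpha(\mathbf a)$ for every tuple $\mathbf a$ of distinct constants. An atom $\gamma$ over $\mathbf x$ belongs to $\Gamma_\alpha$ if and only if the GNFO sentence
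$$L\wedge\exists\mathbf x\,(\alpha\wedge\mathrm{dist}\wedge\neg\gamma)$$
has no finite model. By [4], the sets $\Gamma_\alpha$ are computable. By the finite model property, $\mathrm{cl}(u)\subseteq J$ also holds for infinite $J\models L$ containing $u$.

Suppose $I\models L$. Then $I\cup\Gamma_\alpha(\mathbf a)\models L$ if and only if every match of a body to an atom of $\Gamma_\alpha(\mathbf a)$ extends to a match of the head in this union. For distinct $\mathbf a$, which bodies match which atoms depends only on $\alpha$. Take two copies $Q^I,Q^J$ of each relation $Q$. Let $\mathrm{step}_\alpha(\mathbf x)$ be the conjunction of the existentially quantified heads, instantiated by these matches, with every atom $Q(\mathbf z)$ replaced by
$$Q^I(\mathbf z)\ \vee\bigvee_{Q(\mathbf w)\in\Gamma_\alpha}\mathbf z=\mathbf w.$$
This formula has no negation, and it expresses that $I\cup\Gamma_\alpha(\mathbf x)\models L$.

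Let $\Phi$ state that $I\models L$, that $J\models L$, that $I\subsetneq J$, and that for every pattern $\alpha$,
$$\neg\exists\mathbf x\,\bigl(\alpha^J\wedge\mathrm{dist}\wedge\neg\alpha^I\wedge\mathrm{step}_\alpha\bigr).$$
The inner negations are guarded by $\alpha^J$, and the other conditions are also in GNFO. The finite models of $\Phi$ are the counterexamples to Definition 9. By [4], $L$ is stepwise if and only if $\Phi$ is unsatisfiable, and this is decidable.

Now suppose no constant $c$ exists. For each $c$, there is a model with a fact that lies in no submodel of at most $c$ facts. As there are finitely many relations, these facts can be chosen from one relation. For each $c$, lying in such a submodel is a first-order property. Compactness gives a possibly infinite $J\models L$ with a fact that lies in no finite submodel. Let $I$ be the union of all finite submodels of $J$. Then $I\models L$ and $I\subsetneq J$.

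Suppose $u\in J$ and $I\cup\mathrm{cl}(u)\models L$. The facts of $\mathrm{cl}(u)$ need only finitely many witnesses from $I$, each of which lies in a finite submodel. The union of these submodels with $\mathrm{cl}(u)$ is a finite submodel of $J$, so $u\in I$. Hence $(I,J)$ satisfies $\Phi$, and $L$ is not stepwise. ∎

Our translation differs from that of [11] in two ways. The tail of an attack carries its own supports, and the target stands for its whole closure.

**Definition 12.** Let $L$ be stepwise, with $c$ as in Lemma 11. Let $D$ be a set of DCs with at most $d$ atoms each. For a database $\mathcal T$, define $\mathcal S^*=(\mathcal T\cup A_L,\ R^*\cup R_L)$. Here $R^*$ consists of the pairs $(S,u)$ such that:

- $S\subseteq\mathcal T$ is a model of $L$ with $|S|\le cd$;
- $u\in\mathcal T\setminus S$; and
- $S\cup\mathrm{cl}(u)$ violates $D$.

For fixed $D$ and $L$, the framework $\mathcal S^*$ is computable in polynomial time.

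**Example 13.** In Example 3, every attack on $u_1$ in $R^*$ has $x$ in its tail. Since $(y,x)\in R^*$, the repair $\{u_1,y\}$ now defends $u_1$. ◁

**Theorem 14.** *Let $L$ be a stepwise set of LTGDs and $D$ any set of DCs. The preferred extensions of $\mathcal S^*$ are exactly the repairs of $\langle\mathcal T,D\cup L\rangle$. Hence $D\cup L$ is translatable.*

*Proof.* It suffices to prove that admissible sets are consistent and that repairs are admissible.

Let $E$ be admissible. Because of $R_L$, it is a subset of $\mathcal T$ and a model of $L$. Suppose it violates $D$. Then at most $d$ of its facts violate $D$, and by Lemma 11 they lie in a model $K\subseteq E$ with $|K|\le cd$. Repeated use of Definition 9 gives models
$$\emptyset=K_0\subsetneq K_1\subsetneq\dots\subsetneq K_t=K,\qquad K_i=K_{i-1}\cup\mathrm{cl}(u_i),\quad u_i\in K\setminus K_{i-1}.$$
Then $(K_{t-1},u_t)\in R^*$, so $E$ is not conflict-free, a contradiction.

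Now let $P$ be a repair. If $(S,u)\in R^*$ and $u\in P$, then $\mathrm{cl}(u)\subseteq P$. As $P$ satisfies $D$, it follows that $S\not\subseteq P$. Thus $P$ is conflict-free. Being a model of $L$, it defends its members against $R_L$.

It remains to answer an attack $(S,u)\in R^*$ with $u\in P$. Apply Definition 9 to the models $P\subsetneq P\cup S$. There is $v\in S\setminus P$ such that $P\cup\mathrm{cl}(v)$ is a model. We have $\mathrm{cl}(v)\subseteq S\subseteq\mathcal T$, so by maximality of $P$ this model violates $D$. Choose $V\subseteq P\cup\mathrm{cl}(v)$ violating $D$ with $|V|\le d$. By Lemma 11, $V\cap P$ lies in a model $S'\subseteq P$ with $|S'|\le cd$. Then $V\subseteq S'\cup\mathrm{cl}(v)$, so $(S',v)\in R^*$. Hence $P$ attacks a member of $S$. ∎

The converse holds as well. If no single fact can be blamed, we give each candidate many alternative supports, and an attack on it must rule out all of them.

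**Theorem 15.** *If a set $L$ of LTGDs is not stepwise, then $D\cup L$ is explosive for some set $D$ of DCs over an extended schema.*

*Proof.* Let $\tau$ be the schema of $L$, and let $I\subsetneq J$ be models over $\tau$ that violate Definition 9. By shrinking $J$, we may assume that no model lies strictly between them. Put $\Delta=J\setminus I$. For each $u\in\Delta$:

1. $\mathrm{cl}(u)$ is not a model, since otherwise $I\cup\mathrm{cl}(u)$ would be one;
2. $\Delta\not\subseteq\mathrm{cl}(u)$, since otherwise $I\cup\mathrm{cl}(u)=J$.

For each $u\in\Delta$ there is a model $W_u$ whose facts over $\mathrm{dom}(u)$ are exactly $\mathrm{cl}(u)$. Indeed, $\mathrm{cl}(u)$ is an intersection of finitely many models containing $u$. Take their direct product and identify each $a\in\mathrm{dom}(u)$ with $(a,\dots,a)$. This is a model, because witnesses can be chosen coordinatewise. A fact over $\mathrm{dom}(u)$ belongs to it if and only if it belongs to every factor.

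For $1\le i\le m$, let $W_{u,i}$ be a copy of $W_u$ in which the constants outside $\mathrm{dom}(u)$ are renamed to a set $N_{u,i}$ of fresh constants. Choose the sets $N_{u,i}$ pairwise disjoint and disjoint from $\mathrm{dom}(J)$. They are non-empty by property 1. Let $N$ be their union.

Let $\mathbf a$ enumerate $\mathrm{dom}(\Delta)$, and let $\Delta(\mathbf x)$ be the conjunction of the facts in $\Delta$ with $\mathbf a$ replaced by variables $\mathbf x$. Introduce relations $\mathrm{Off}$ and $\mathrm{Stop}$. The set $D$, which does not depend on $m$, consists of
$$\begin{aligned}
&\neg(\mathrm{Off}(z,w)\wedge\mathrm{Off}(z,w')\wedge w\ne w'),\\
&\neg(\mathrm{Off}(z_j,w)\wedge Q(z_1,\dots,z_r))\qquad\text{for each $r$-ary } Q\in\tau\text{ and each } j\le r,\\
&\neg(\mathrm{Stop}(\mathbf x)\wedge\Delta(\mathbf x)).
\end{aligned}$$
The database
$$\mathcal T_m=J\ \cup\ \bigcup_{u,i}W_{u,i}\ \cup\ \{\mathrm{Stop}(\mathbf a)\}\ \cup\ \{\mathrm{Off}(z,w)\mid z\in N,\ w\in\{0,1\}\}$$
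has $O(m)$ facts. For $\omega\colon N\to\{0,1\}$, put $O_\omega=\{\mathrm{Off}(z,\omega(z))\mid z\in N\}$ and
$$P_\omega=I\cup\{\mathrm{Stop}(\mathbf a)\}\cup O_\omega,\qquad P'_\omega=J\cup O_\omega.$$

Both sets are consistent, and we check that they are repairs. A consistent superset of $O_\omega$ has no further $\mathrm{Off}$-fact and no $\tau$-fact with a constant from $N$. Its $\tau$-facts therefore lie in $J$, as $\mathrm{cl}(u)\subseteq J$ for $u\in\Delta$. The last DC prevents adding $\mathrm{Stop}(\mathbf a)$ to $P'_\omega$, so $P'_\omega$ is maximal. The $\tau$-facts of a consistent superset of $P_\omega$ form a model between $I$ and $J$. By the last DC this model is not $J$, so it is $I$. Hence $P_\omega$ is maximal too.

Let $\mathcal A$ be an attack system. By (A3), for each $\omega$ there is $(S,u)\in\mathcal A$ with $S\subseteq P_\omega$ and $u\in\Delta$. We claim that, for every $i\le m$, the set $S$ contains a fact $\mathrm{Off}(z,\omega(z))$ with $z\in N_{u,i}$.

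Suppose this fails for some $i$, and let $X=S\cup I\cup W_{u,i}$. The $\tau$-facts of $X$ form the model $I\cup W_{u,i}$. The first DC holds because $S\subseteq P_\omega$, and the second holds by the choice of $i$. Finally, $\Delta\cap X=\Delta\cap W_{u,i}\subseteq\mathrm{cl}(u)$, so the third holds by property 2. Thus $X$ is consistent and contains $S\cup\{u\}$, contrary to (A1).

Consequently $S$ fixes at least $m$ values of $\omega$. It is contained in $P_\omega$ for at most a $2^{-m}$ fraction of all $\omega$. Hence $|\mathcal A|\ge2^m$, and Lemma 5 completes the proof. ∎

**Example 16.** Let $L$ consist of the unary ID $E(x,y)\to\exists z\,E(y,z)$. We may take $I=\emptyset$ and $J=\{E(a,b),E(b,a)\}$, since the closures of both facts are singletons. The last DC of the proof becomes
$$\neg(\mathrm{Stop}(x,y)\wedge E(x,y)\wedge E(y,x)).$$
So one unary ID, one DC with three atoms and three DCs with two atoms form an explosive set.

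The theorem also applies to the weakly acyclic set $L_2$ of Example 10. There every fact of a model lies in a submodel with at most three facts. For any fixed DCs, a consistent set is thus a repair if and only if it cannot be enlarged consistently by at most three facts. Repair checking takes polynomial time, yet for suitable DCs the SETAFs are exponentially large. ◁

### 4.3 Classifying DCs and LTGDs Jointly

The two dichotomies cannot be merged into a decidable test for an individual combination of ICs. We use the following result of Chandra and Vardi [6] and Mitchell [13], in the form given in [1, Section 9.2]: *it is undecidable whether a finite set of FDs and IDs implies a given FD over finite databases*.

**Theorem 17.** *No algorithm decides whether a given set of DCs and IDs is translatable, even under the promise that it is either translatable or explosive.*

*Proof.* Let $F$ be a set of FDs and IDs, and let $\varphi$ be an FD, written as a DC $\neg\chi(\mathbf x)$. Put $D_0=\{\neg(U_1(z)\wedge U_2(z)\wedge U_3(z))\}$, and take $G$ and $\mathcal T_m$ from Theorem 8 for $D_0$. We choose their relations to be disjoint from those of $F$ and $\varphi$. Define
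$$B=F\cup G\cup\{\neg(\chi(\mathbf x)\wedge U_1(z)\wedge U_2(z)\wedge U_3(z))\}.$$

If $F$ implies $\varphi$ over finite databases, then $B$ and $F\cup G$ have the same consistent sets. So $B$ is translatable by Theorem 7.

Otherwise, fix a database $M$ over the relations of $F$ and $\varphi$ that satisfies $F$ and violates $\varphi$. For $X\subseteq\mathcal T_m$, the set $M\cup X$ satisfies $B$ if and only if $X$ satisfies $D_0\cup G$. Hence $M\cup P$ is a repair of $\langle M\cup\mathcal T_m,B\rangle$ for every repair $P$ of $\langle\mathcal T_m,D_0\cup G\rangle$. By Lemma 5 and Theorem 8, any SETAF in which these sets are preferred has at least $2^m$ attacks. So $B$ is explosive. ∎

## 5 Concluding Remarks

**Overview.** DCs and LTGDs each admit polynomial translations to SETAFs, but their combination does not. Among constant-free ICs, the sets of DCs that remain translatable with all FDs and LTGDs are exactly the binary ones. The sets of LTGDs that remain translatable with all DCs are exactly the stepwise ones. In every other case, suitable added constraints raise the worst-case number of attacks to $2^{\Theta(n)}$.

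### 5.1 The Role of the Semantics

Switching to another standard semantics (see [3, 9]) does not avoid the lower bounds. Stable and semi-stable extensions are preferred, so Theorems 8 and 15 cover them directly.

The same databases work if all repairs are required to be naive, which also covers stage semantics. In that case, adding a fact to a repair yields a set that contains the tail and target of some attack, and no consistent set contains both. In Theorem 8, take any $\omega'$ in which only $f$ is even, and add a fixed $g\ne f$ to a repair $\mathrm{Bit}(\omega')\cup F\cup\{f\}$. The flipping argument shows that the attack reads all positions of $g$, which gives $2^{2m-1}$ different attacks. In Theorem 15, add a fixed $u\in\Delta$ to $P_\omega$. As before, the attack must contain at least $m$ $\mathrm{Off}$-facts, which gives $2^m$ different attacks.

### 5.2 Discussion and Future Work

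Both lower-bound proofs exhibit a tail with at least $m$ facts. For these constraints, SETAFs with tails of bounded size therefore fail on large databases regardless of their total size. The authors of [11] expect that going beyond LTGDs will call for a richer formalism than SETAFs. Our results show that, for translations of polynomial size, the need arises already for DCs with a single ID.

We have followed [11] in requiring extensions to equal repairs. Our bounds do not apply when an extension may also contain auxiliary arguments that vary with the repair. It would be interesting to know how many such arguments a polynomial translation needs. We also leave open the exact complexity of recognizing stepwise sets, and which growth rates between polynomial and $2^{\Theta(n)}$ occur for individual sets of ICs.
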